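\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\cD}{\mathcal D}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}

\title[Monotone risk aversion without a reference distribution]{Multivariate monotone risk aversion without a reference distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Charpentier, Galichon and Henry define monotone increases in multivariate risk relative to a reference distribution, and their order changes with the units in which the goods are measured. We ask who is averse to such increases in all units. We consider prospects with a density and finite variance in dimension $d\geq2$, with convergence in total variation and of second moments. For any reference distribution, the closed transitive relation generated by changes of units is the stochastic order of the information content $-\log f_X(X)$. Hence a continuous preference functional is averse to monotone mean preserving increases in risk in all units if and only if, at given mean, it is nonincreasing in that order. If it is also Wasserstein continuous, or averse to all mean preserving increases in risk, it depends on the mean alone. When the reference distribution may vary freely, every pair ordered by information content is a limit of pairs joined by three monotone increases in risk. In no dimension $d\geq2$ can three be replaced by two.\\

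\noindent\textbf{MSC class}: 91B06, 60E15, 49Q22
\end{abstract}

\maketitle

\section*{Introduction}

A univariate prospect is more dispersed than another in the sense of Bickel and Lehmann \cite{BL} when its quantiles are further apart. Quiggin \cite{Quiggin} made the mean preserving version of this order the basis of monotone risk aversion, and Landsberger and Meilijson \cite{LM} identified it with the addition of a comonotonic risk, hence with efficient partial insurance. Charpentier, Galichon and Henry \cite{CGH} carried this theory over to several goods, using the optimal transport quantiles of \cite{EGH} and \cite{GH}. Their order has an ingredient that plays no role on the line, namely a reference distribution $\mu$. Even when $\mu$ is fixed by convention, say as the uniform distribution on the unit cube, the order changes when one of the goods is measured in pounds instead of kilograms. A decision maker knows neither the analyst's reference distribution nor the analyst's units. We therefore ask which preferences are monotone risk averse whatever these choices are.

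We answer this question for continuous preferences over prospects with a density and finite variance, in any dimension $d\geq2$. Aversion in all units, for a single $\mu$, is equivalent to aversion for all $\mu$. It holds exactly when the decision maker, at given mean, dislikes stochastic increases in the information content $-\log f_X(X)$, the random variable whose expectation is the entropy. Such a decision maker cares about the volume over which probability is spread and not at all about distances between outcomes. Under the weak continuity assumed in \cite{CGH}, she must be risk neutral. On the line, by contrast, every risk averse expected utility maximizer qualifies. We then ask how many monotone increases in risk, each with its own reference distribution, are needed to approximate an arbitrary increase in information content. The answer is three, in every dimension $d\geq2$. The lower bound rests on two geometric properties of efficient sharing rules, which hold without any smoothness.

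The order that emerges is not new. Stochastic comparisons of $f_X(X)$ are studied on the line by Di Crescenzo, Paolillo and Su\'arez-Llorens \cite{DPS}, and the weaker order of majorization between densities is studied by Hickey \cite{Hickey} and Joe \cite{Joe}. That volume expanding transport maps flatten densities is a known principle, see \cite{McCann} and \cite{MR}, and it gives the easy half of our characterization. Our contributions are the converse and the count of steps. The converse uses the idea of Carlier, Galichon and Santambrogio \cite{CGS}, developed by Bonnotte \cite{Bonnotte}, that optimal maps become triangular under very unequal scalings of the coordinates. The count is in the spirit of Ballantine's factorization of matrices into positive definite ones \cite{Ballantine}, and of the recent theorem of Abdelgalil and Georgiou \cite{AG} that diffeomorphisms of a closed manifold isotopic to the identity are finite products of optimal maps. Those results do not apply here, since our steps need not be gradients and can never contract volume.

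Section~\ref{sec:info} introduces the orders. Section~\ref{sec:units} characterizes monotone risk aversion in all units and draws the consequences for the usual classes of preferences. Section~\ref{sec:chains} shows that three steps suffice and that two do not. We close with the questions left open.

\subsection*{Notation and basic definitions}

Throughout, $d\geq2$. We write $x=(x',x_d)$ with $x'\in\R^{d-1}$, $e_1,\dots,e_d$ for the coordinate vectors, $\|x\|$ for the Euclidean norm, $|A|$ for Lebesgue measure, $\varphi^*$ for the convex conjugate of $\varphi$ and $=_d$ for equality in distribution. A slab of width $r$ is the closed region between two parallel hyperplanes at distance $r$.

As in \cite{CGH}, $\cD$ is the set of square integrable random vectors in $\R^d$ with a density. The density of $X$ is $f_X$. All relations and preference functionals $\Phi:\cD\to\R$ depend on distributions only. We write $X_n\to X$ if
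\[
\int(1+\|x\|^2)\,|f_{X_n}(x)-f_X(x)|\,dx\to0 .
\]
By Scheff\'e's lemma, this amounts to convergence in total variation together with $\E\|X_n\|^2\to\E\|X\|^2$. Unless we say otherwise, the words limit, closed and continuous refer to this convergence. Continuity of $\Phi$ is then weaker than continuity for the quadratic Wasserstein distance $W_2$, which is itself weaker than continuity for convergence in distribution. We call $Y$ a mean preserving increase in risk (MPIR) of $X$ if $\E v(X)\leq\E v(Y)$ for all convex $v:\R^d\to\R$. A reference distribution is an absolutely continuous probability measure on $\R^d$ with finite second moment.

\section{Dispersion and information}\label{sec:info}

\subsection{Reference distributions and units of measurement}

The $\mu$-quantile of $X$ is the essentially unique gradient of a convex function that sends $\mu$ to the distribution of $X$. The order of \cite{CGH} requires the difference of two $\mu$-quantiles to be the gradient of a convex function as well.

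\begin{definition}[$\mu$-Bickel-Lehmann dispersion]\label{def:BL}
For $X,Y\in\cD$, we write $X\precsim_\mu Y$ if there are lower semicontinuous convex functions $\varphi$ and $V$, finite $\mu$-almost everywhere, such that, for $U$ with distribution $\mu$,
\begin{equation}\label{eq:BL}
X=_d\nabla\varphi(U),\qquad Y=_d\nabla\varphi(U)+\nabla V(U).
\end{equation}
If also $\E X=\E Y$, then $Y$ is a monotone mean preserving increase in risk of $X$, or $\mu$-MMPIR. A functional $\Phi$ is $\mu$-MMPIR averse if $\Phi(X)\geq\Phi(Y)$ for all such pairs.
\end{definition}

In \cite{CGH}, $V$ is finite everywhere. So are all the functions $V$ that we construct, and our results hold under either convention. The relation $\precsim_\mu$ is unaffected by separate translations of $X$ and $Y$.

A change of units is a diagonal matrix $D$ with positive diagonal entries. Let $D\mu$ be the distribution of $DU$. Since $D^{-1}\nabla\varphi(U)=\nabla(\varphi\circ D^{-1})(DU)$, we have
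\begin{equation}\label{eq:units}
DX\precsim_\mu DY\quad\Longleftrightarrow\quad X\precsim_{D\mu}Y .
\end{equation}

\begin{definition}[Aversion in all units]
A functional $\Phi$ is $\mu$-MMPIR averse in all units if $\Phi(X)\geq\Phi(Y)$ whenever $DY$ is a $\mu$-MMPIR of $DX$ for some change of units $D$.
\end{definition}

\subsection{The information order}

\begin{definition}[Information order]
For $X,Y\in\cD$, we write $X\precsim_I Y$ if
\[
\Pb(f_X(X)>t)\geq\Pb(f_Y(Y)>t)\quad\text{for all }t>0,
\]
that is, if $-\log f_X(X)$ is stochastically smaller than $-\log f_Y(Y)$.
\end{definition}

This relation is transitive and does not depend on units. It ranks uniform distributions by the volume of the sets that carry them, and normal distributions by the determinant of their covariance.

\begin{proposition}[Dispersion increases information]\label{prop:easy}
\mbox{}
\begin{itemize}
\item[(a)] If $X\precsim_\mu Y$, then $f_X(X)\geq f_Y(Y)$ almost surely for the versions in \eqref{eq:BL}. In particular $X\precsim_IY$.
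\item[(b)] If $X_n$ tends to $X$ in total variation, then $f_{X_n}(X_n)-f_X(X_n)$ tends to $0$ in probability and $f_{X_n}(X_n)$ tends to $f_X(X)$ in distribution. In particular $\precsim_I$ is closed.
\end{itemize}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:easy}]
(a) We use McCann's Jacobian equation (Theorem~4.4 of \cite{McCann}, Theorem~4.8 of \cite{Villani}): if the gradient of a convex function $\varphi$ sends a density $\rho$ to a density $f$, then $f(\nabla\varphi)\det\nabla^2\varphi=\rho$ holds $\rho$-almost everywhere, where $\nabla^2\varphi$ is the Aleksandrov Hessian. Apply it to $\varphi$ and to $\varphi+V$, and note that $\det(\nabla^2\varphi+\nabla^2V)\geq\det\nabla^2\varphi$.

(b) For $\eta>0$, the Lebesgue measure of $\{|f_{X_n}-f_X|>\eta\}$ tends to $0$. So does its probability under $f_X$, hence also under $f_{X_n}$. This is the first claim. The second follows, because $f_X(X_n)$ tends to $f_X(X)$ in total variation. Finally, univariate stochastic dominance is preserved by limits in distribution.
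\end{proof}

\subsection{Approximation by stacks of boxes}

For a finite family $A=(A_1,\dots,A_n)$ of compact boxes with nonempty interiors and sides parallel to the axes, $[A]$ denotes a prospect whose distribution is the average of the uniform distributions on the $A_i$. Given $\delta>0$ and $0<\theta<1$, we call $A$ a \emph{stack} if its boxes are pairwise disjoint and of the form
\[
\delta\bigl(k+[0,\theta]^{d-1}\bigr)\times J,\qquad k\in\mathbb Z^{d-1},\quad J\text{ a compact interval}.
\]
The first factor is the \emph{base} of the box. Two bases are either equal or disjoint.

\begin{proposition}[Stacks]\label{prop:stacks}
If $X\precsim_IY$, then $(X,Y)$ is a limit of pairs $([A],[B])$, where $A$ and $B$ are stacks with the same $n$, $\delta$ and $\theta$, and $|A_i|\leq|B_i|$ for all $i$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:stacks}]
Along a sequence $\delta\to0$, approximate $f_X$ and $f_Y$ by probability densities that are constant on the cubes of the grid $\delta\mathbb Z^d$, vanish on all but finitely many, and give them rational masses. Let $n$ be a common denominator of these masses. Cut each cube of mass $m/n>0$ into $m$ horizontal layers of equal height, and shrink each layer by the factor $\theta$ about its coordinatewise smallest corner. With $\theta$ close enough to $1$, we get stacks with $[A]\to X$ and $[B]\to Y$.

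Number the boxes of each stack by decreasing volume, and let $q_W$ denote the quantile function of the positive random variable $f_W(W)$. Then $q_{[A]}=1/(n|A_i|)$ on $((i-1)/n,i/n)$, and likewise for $B$. By Proposition~\ref{prop:easy}(b), $q_{[A]}\to q_X$ and $q_{[B]}\to q_Y$ almost everywhere. As $q_X\geq q_Y>0$ on $(0,1)$,
\[
\frac1n\sum_{i=1}^n\Bigl(1-\frac{|B_i|}{|A_i|}\Bigr)_+=\int_0^1\Bigl(1-\frac{q_{[A]}(s)}{q_{[B]}(s)}\Bigr)_+ds\longrightarrow0 .
\]
Whenever $|A_i|>|B_i|$, lower the top of $A_i$ until the volumes agree. This changes the density of $[A]$ in $L^1$ by twice the displayed quantity, and moves mass by at most $\delta$. Hence we still have $[A]\to X$.
\end{proof}

\section{Monotone risk aversion in all units}\label{sec:units}

\subsection{Characterization}

Our first result says that the inequality of Proposition~\ref{prop:easy}(a) is all that remains of $\mu$-Bickel-Lehmann dispersion once the units are left free.

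\begin{theorem}[Aversion in all units]\label{thm:units}
Let $d\geq2$ and let $\mu$ be any reference distribution. Then $\precsim_I$ is the smallest closed transitive relation on $\cD$ that contains $\precsim_{D\mu}$ for every change of units $D$. Moreover, for a continuous functional $\Phi$ on $\cD$, the following are equivalent.
\begin{itemize}
\item[(i)] $\Phi$ is $\mu$-MMPIR averse in all units.
\item[(ii)] $\Phi$ is $\nu$-MMPIR averse for every reference distribution $\nu$.
\item[(iii)] $\Phi(X)\geq\Phi(Y)$ whenever $\E X=\E Y$ and $X\precsim_IY$.
\end{itemize}
When they hold, $\Phi(X)$ depends only on $\E X$ and on the distribution of $f_X(X)$.
\end{theorem}

Call a map $M$ \emph{triangular} if, for some numbering of the coordinates, each $M_i$ depends only on $x_1,\dots,x_i$. Such maps underlie the dispersive orders built on conditional quantiles, see \cite{BRS}. Let $\mathcal R_\mu$ be the closure in $\cD\times\cD$ of the set of pairs $(X,Y)$ such that $DX\precsim_\mu DY$ for some $D$. The scaling in the next proof is that of \cite{CGS}.

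\begin{proposition}[Triangular maps]\label{prop:triangular}
Let $M:\R^d\to\R^d$ be smooth and triangular, with $\partial_iM_i\geq1$ for all $i$. Then $(X,M(X))\in\mathcal R_\mu$ for every bounded $X\in\cD$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:triangular}]
Number the coordinates as required by $M$, which is a diffeomorphism of $\R^d$. Since $\lambda M(X)\to M(X)$ as $\lambda\downarrow1$, we may assume $\partial_iM_i>1$. Since $M$ preserves total variation distances and bounded sets, we may also assume that $f_X$ is smooth and positive on a closed cube $\Gamma'$ and vanishes outside it.

Fix $\eta>0$. Choose a distribution $\mu'$ within $\eta$ of $\mu$ in total variation, whose density $\rho'$ is smooth and positive on a closed cube $\Gamma$ centered at $0$ and vanishes outside it. Let $T:\Gamma\to\Gamma'$ be the Knothe--Rosenblatt map from $\rho'$ to $f_X$, obtained by matching successive conditional distribution functions. It is a triangular diffeomorphism, smooth up to the boundary, with $\partial_iT_i>0$. The map $S=M\circ T-T$ is also triangular, and
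\[
\partial_iS_i=\bigl((\partial_iM_i)\circ T-1\bigr)\,\partial_iT_i>0 .
\]
Set $D_\varepsilon=\operatorname{diag}(\varepsilon,\varepsilon^2,\dots,\varepsilon^d)$ and, on $\Gamma$,
\[
\tau_i(u)=\int_0^{u_i}T_i(u_1,\dots,u_{i-1},s)\,ds,\qquad p_\varepsilon=\sum_{i=1}^d\varepsilon^i\tau_i .
\]
Then
\begin{align*}
(D_\varepsilon^{-1}\nabla p_\varepsilon)_j&=T_j+\sum_{i>j}\varepsilon^{i-j}\partial_j\tau_i,\\
(D_\varepsilon^{-1/2}\,\nabla^2p_\varepsilon\, D_\varepsilon^{-1/2})_{jk}&=\sum_{i\geq\max(j,k)}\varepsilon^{i-(j+k)/2}\partial_{jk}\tau_i .
\end{align*}
As $\varepsilon\to0$, the last matrix tends uniformly to $\operatorname{diag}(\partial_jT_j)$. So $p_\varepsilon$ is convex on $\Gamma$ for small $\varepsilon$. For $u\in\R^d$, define
\[
\varphi_\varepsilon(u)=\max_{v\in\Gamma}\bigl\{p_\varepsilon(v)+\nabla p_\varepsilon(v)\cdot(u-v)\bigr\}+\varepsilon^{d+1}\sqrt{1+\|u\|^2},
\]
and let $T_\varepsilon=D_\varepsilon^{-1}\nabla\varphi_\varepsilon$. The maximum equals $p_\varepsilon$ on $\Gamma$, and all its subgradients lie in the convex hull of $\nabla p_\varepsilon(\Gamma)$. Hence $T_\varepsilon\to T$ uniformly with first derivatives on the interior of $\Gamma$, and all values of $T_\varepsilon$ lie within $o(1)$ of $\Gamma'$. Construct $V_\varepsilon$ and $S_\varepsilon=D_\varepsilon^{-1}\nabla V_\varepsilon$ from $S$ in the same way. The values of $S_\varepsilon$ lie within $o(1)$ of the convex hull of $(M-\mathrm{id})(\Gamma')$.

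Let $U$ have distribution $\mu$, and put $X_\varepsilon=T_\varepsilon(U)$ and $Y_\varepsilon=T_\varepsilon(U)+S_\varepsilon(U)$. The functions $\varphi_\varepsilon$ and $\varphi_\varepsilon+V_\varepsilon$ are strongly convex on every ball, so their gradients are injective and have Lipschitz inverses there. Therefore $X_\varepsilon$ and $Y_\varepsilon$ have densities. By construction $D_\varepsilon X_\varepsilon\precsim_\mu D_\varepsilon Y_\varepsilon$, and for small $\varepsilon$ both prospects are bounded by a constant that does not depend on $\eta$.

If $g_\varepsilon$ is the density of the image of $\mu'$ by $T_\varepsilon$, a change of variables and dominated convergence give
\[
\int\min(g_\varepsilon,f_X)=\int_\Gamma\min\bigl(\rho',\,f_X(T_\varepsilon)\det\nabla T_\varepsilon\bigr)\longrightarrow\int_\Gamma\rho'=1,
\]
because $f_X(T)\det\nabla T=\rho'$ and $f_X$ is continuous inside $\Gamma'$. The total variation distance from $X_\varepsilon$ to $X$ is thus at most $\eta+o(1)$. The same argument, with $T_\varepsilon+S_\varepsilon\to M\circ T$, applies to $Y_\varepsilon$ and $M(X)$. As $\eta$ is arbitrary and the supports are uniformly bounded, the result follows.
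\end{proof}

The point of Proposition~\ref{prop:triangular} is that it applies to a shear and also to its inverse. Shears therefore leave the decision maker indifferent, and they suffice to rearrange a stack.

\begin{proof}[Proof of Theorem~\ref{thm:units}]
By Proposition~\ref{prop:easy}, the transitive relation $\precsim_I$ is closed and contains every $\precsim_{D\mu}$. Let $\preceq$ be another relation with these properties. It contains $\mathcal R_\mu$ by \eqref{eq:units}, and it suffices to prove $[A]\preceq[B]$ for stacks as in Proposition~\ref{prop:stacks}. Proposition~\ref{prop:triangular} applies to the vertical and horizontal maps
\[
x\mapsto\bigl(x',\lambda(x')x_d+\alpha(x')\bigr),\qquad x\mapsto\bigl(x'+\beta(x_d),x_d\bigr),
\]
with $\lambda\geq1$, $\alpha$ and $\beta$ smooth. These functions can be given prescribed constant values on finitely many disjoint compact sets.

A vertical map with $\lambda=1$ and $\alpha$ constant on each base turns $A$ into a stack whose boxes have pairwise disjoint projections on the last axis. A horizontal map then translates the $i$th box to the base $\delta((i,0,\dots,0)+[0,\theta]^{d-1})$, for all $i$ at once. Call the result $A^\circ$, and obtain $B^\circ$ from $B$ in the same way. The inverses of the maps just used are of the same types, so $[A]\preceq[A^\circ]$ and $[B^\circ]\preceq[B]$. Finally, a vertical map with $\lambda=|B_i|/|A_i|$ and a suitable constant $\alpha$ on the $i$th base sends $[A^\circ]$ to $[B^\circ]$. Hence $[A]\preceq[B]$.

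The implications (iii) $\Rightarrow$ (ii) $\Rightarrow$ (i) follow from Proposition~\ref{prop:easy}(a) and \eqref{eq:units}. Assume (i) and fix $m\in\R^d$. The relation defined by
\[
\Phi(X-\E X+m)\geq\Phi(Y-\E Y+m)
\]
is closed and transitive, and contains every $\precsim_{D\mu}$. It therefore contains $\precsim_I$, which is (iii). The last assertion follows by applying (iii) in both directions.
\end{proof}

\subsection{Relation to other notions of risk aversion}

Theorem~\ref{thm:units} leaves room for preferences that are sensitive to risk. If $v$ is continuous and $\gamma$ is bounded, continuous and nondecreasing, then
\[
\Phi(X)=v(\E X)+\E\,\gamma(f_X(X))
\]
is continuous and satisfies (iii). When $v$ is differentiable and $g(t)=t\gamma(t)$ has a bounded continuous derivative, its local utility along mixtures in $\cD$ is $x\mapsto\nabla v(\E X)\cdot x+g'(f_X(x))$. Apart from a linear term, an outcome is valued only for its likelihood. The usual classes of preferences, on the other hand, collapse.

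\begin{corollary}[Risk neutrality]\label{cor:neutral}
Let $d\geq2$, and let $\Phi$ be continuous on $\cD$ and $\mu$-MMPIR averse in all units for some $\mu$. Then $\Phi(X)$ depends only on $\E X$ in each of the following cases: (a) $\Phi$ is $W_2$-continuous; (b) $\Phi$ is averse to every MPIR.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:neutral}]
By symmetry and continuity, it suffices to prove $\Phi(X)\geq\Phi(Y)$ when $X$ and $Y$ have bounded supports, bounded densities and the same mean, which we take as the origin.

(a) Approximate $X$ in $W_2$ by centered distributions with finite support, and spread each atom uniformly on a very small ball around it. This gives centered $X_n\in\cD$ tending to $X$ in $W_2$, with $f_{X_n}(X_n)\geq\sup f_Y$ almost surely. By (iii), $\Phi(X_n)\geq\Phi(Y)$, and we pass to the limit.

(b) Partition the support of $Y$ into $2^d$ sets of equal probability, indexed by $\sigma\in\{-1,1\}^d$, and translate the set with index $\sigma$ by $R\sigma$. For large $R$ the translates are disjoint, so the resulting centered prospect $Y_R$ satisfies $\Phi(Y_R)=\Phi(Y)$ by Theorem~\ref{thm:units}. Let $K$ be a closed ball centered at $0$ that carries $X$. For large $R$, the convex hull of the barycenters $p_\sigma$ of the translated pieces contains $2^dK$. For convex $v$ with $v\geq v(0)=0$, Jensen's inequality and convexity give
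\[
\E v(Y_R)\geq2^{-d}\sum_\sigma v(p_\sigma)\geq2^{-d}\max_{2^dK}v\geq\max_Kv\geq\E v(X).
\]
Any convex function differs from such a $v$ by an affine one. So $Y_R$ is an MPIR of $X$, and $\Phi(X)\geq\Phi(Y_R)=\Phi(Y)$.
\end{proof}

Case (a) covers the weakly continuous functionals of Assumption~1 in \cite{CGH}, and expected utility with a continuous utility function of at most quadratic growth. Case (b) contrasts with the line, where aversion to MPIR implies monotone risk aversion.

\begin{remark}
Corollary~\ref{cor:neutral} implies that total variance is not monotone for all the orders $\precsim_\mu$. This can be seen directly. Let $Y$ be standard normal in the plane and
\[
X=\begin{pmatrix}1/2&2\\0&1/3\end{pmatrix}Y=P\Lambda P^{-1}Y,\qquad\Lambda=\operatorname{diag}(1/2,1/3).
\]
With $U=(PP^\top)^{-1}Y$, we have $X=P\Lambda P^\top U$ and $Y-X=P(I-\Lambda)P^\top U$. So $X\precsim_\mu Y$ for the distribution $\mu$ of $U$, although $\E\|X\|^2>4>\E\|Y\|^2$. A map that increases all distances cannot reduce total variance. Hence the comparison with the strong dispersive order in Proposition~3(2) of \cite{CGH} (version of January 17, 2015) does not hold as stated. Its proof bounds the eigenvalues of a nonsymmetric Jacobian matrix, and these control volumes but not lengths.
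\end{remark}

\section{Repeated partial insurance}\label{sec:chains}

\begin{definition}[Chains]
We write $X\precsim_*Y$ if $X\precsim_\mu Y$ for some reference distribution $\mu$. A chain of length $k$ from $X$ to $Y$ is a sequence $X=X_0\precsim_*X_1\precsim_*\dots\precsim_*X_k=Y$ in $\cD$.
\end{definition}

In \eqref{eq:BL}, the shares $\nabla\varphi(U)$ and $\nabla V(U)$ minimize $\varphi^*(x)+V^*(z)$ subject to $x+z=Y$. They form an efficient allocation of $Y$ between two agents with concave utilities $-\varphi^*$ and $-V^*$; see Carlier, Dana and Galichon \cite{CDG} for the general theory. Read from right to left, a chain is thus a sequence of efficient partial insurance contracts, each written on the risk retained in the previous one. The utilities may change from one contract to the next.

\subsection{Three contracts suffice}

\begin{theorem}[Three steps]\label{thm:three}
Let $d\geq2$ and $X,Y\in\cD$. Then $X\precsim_IY$ if and only if $(X,Y)$ is a limit of pairs joined by chains of length three. If moreover $\E X=\E Y$, all prospects in these chains can be taken with that mean.
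\end{theorem}

We first give a way to assemble a single step from pieces. Let $A_1,\dots,A_n$ be boxes and $M_i(x)=\Lambda_ix+c_i$, where each $\Lambda_i$ is diagonal with diagonal entries larger than $1$. Put $Z_i=(M_i-\mathrm{id})(A_i)$. Define \emph{separable} sets of indices recursively. Singletons are separable. The union of two disjoint separable sets $I^-$ and $I^+$ is separable if there are $\xi\in\R^d$ and $s,t\in\R$ such that
\begin{equation}\label{eq:sep}
\begin{array}{ll}
\xi\cdot x<s\text{ on }A_i\ \text{ and }\ \xi\cdot z<t\text{ on }Z_i,&\quad i\in I^-,\\[2pt]
\xi\cdot x>s\text{ on }A_i\ \text{ and }\ \xi\cdot z>t\text{ on }Z_i,&\quad i\in I^+ .
\end{array}
\end{equation}

\begin{proposition}[Assembling a contract]\label{prop:glue}
If $\{1,\dots,n\}$ is separable, then $[(A_i)]\precsim_*[(M_i(A_i))]$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:glue}]
For each separable $I$ we construct functions $h$ and $k$, each a maximum of finitely many strictly convex quadratic polynomials, with the following property. For each $i\in I$, $h$ equals one of its polynomials near $A_i$, $k$ equals one of its polynomials near $Z_i$, and
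\[
\nabla h(x)=\nabla k(M_i(x)-x)\quad\text{for }x\in A_i .
\]
For $I=\{i\}$, take $h(x)=\frac12\|x\|^2$ and $k(z)=\frac12(z-c_i)\cdot(\Lambda_i-\mathrm{id})^{-1}(z-c_i)$. Given $h^\pm$ and $k^\pm$ for sets $I^\pm$ as in \eqref{eq:sep}, take
\begin{align*}
h(x)&=\max\{h^-(x),\,h^+(x)+L(\xi\cdot x-s)\},\\
k(z)&=\max\{k^-(z),\,k^+(z)+L(\xi\cdot z-t)\}.
\end{align*}
For large $L$, the first terms prevail near the sets indexed by $I^-$. The second terms prevail near those indexed by $I^+$, where both gradients are shifted by $L\xi$. This completes the induction.

Take now $I=\{1,\dots,n\}$, $X=[(A_i)]$ and $U=\nabla h(X)$. Then $U$ is bounded and has a density. As $h$ and $k$ are strongly convex, $h^*$ and $k^*$ are finite and differentiable. We have $X=\nabla h^*(U)$, and $M_i(X)-X=\nabla k^*(U)$ on $\{X\in A_i\}$. This is \eqref{eq:BL}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
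Limits of pairs joined by chains are ordered by $\precsim_I$, by Proposition~\ref{prop:easy}. For the converse, take stacks $A$ and $B$ as in Proposition~\ref{prop:stacks}. It suffices to join $[A]$ to $\lambda^3[B]$ by a chain of length three for each $\lambda>1$.

Any subfamily of $A$ with at least two boxes can be split into two nonempty parts that are strictly separated by a coordinate $x_j$. Indeed, some $j<d$ works if the bases are not all equal, and $j=d$ works otherwise. For small $\kappa>0$, the vector $\xi=e_j+\kappa e_1$ also separates the two parts strictly, and $\xi\cdot e_1>0$. Split $A$ recursively in this way down to single boxes. Renumber the pairs $(A_i,B_i)$ so that, at each split, the part on which $\xi\cdot x$ is smaller has the smaller indices.

Choose numbers $\alpha_i$, depending only on the base of $B_i$, such that the boxes $B_i''=B_i+\alpha_ie_d$ have pairwise disjoint projections on the last axis. Let $B_i'=B_i''+iRe_1$. We claim that for large $R$,
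\[
[A]\precsim_*\lambda[B']\precsim_*\lambda^2[B'']\precsim_*\lambda^3[B].
\]
We apply Proposition~\ref{prop:glue} to each link.

For the first link, $M_i$ maps $A_i$ onto $\lambda B_i'$ with $\Lambda_i=\lambda\operatorname{diag}(1,\dots,1,|B_i|/|A_i|)$. The set $Z_i$ is the translate by $\lambda iRe_1$ of a compact set that does not depend on $R$. Since $\xi\cdot e_1>0$, condition \eqref{eq:sep} holds at each of the finitely many splits when $R$ is large.

For the second link, $M_i(x)=\lambda x-\lambda^2iRe_1$ on $\lambda B_i'$. As $d\geq2$, the displacement $z=M_i(x)-x$ satisfies $z_d=(\lambda-1)x_d$. The boxes have disjoint projections on the last axis, so we can split recursively with $\xi=e_d$.

For the third link, $M_i(x)=\lambda x-\lambda^3\alpha_ie_d$ on $\lambda^2B_i''$, so that $z'=(\lambda-1)x'$. A subfamily whose bases are not all equal can be split with some $\xi=e_j$, $j<d$. In a subfamily with a common base, the maps $M_i$ coincide, and we split with $\xi=e_d$.

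This proves the claim. If $\E X=\E Y$, translate every prospect in the chains to that mean. The links are unaffected and the endpoints still converge.
\end{proof}

\subsection{Two contracts do not suffice}

\begin{theorem}[Sharpness]\label{thm:two}
For every $d\geq2$, there are bounded $X,Y\in\cD$ with $\E X=\E Y$ and $f_X(X)=_df_Y(Y)$, such that $(X,Y)$ is not a limit, even in total variation alone, of pairs joined by chains of length two.
\end{theorem}

The prospect $X$ will be obtained by cutting $Y$ into many small cubes and scattering them. We shall see that the contract written on $Y$ must keep points of many cubes close together, and that the next contract can only move such points apart along a hyperplane. For a convex function $w$, write
\[
\Delta_y(e)=w(y+e)+w(y-e)-2w(y).
\]

\begin{proposition}[Geometry of sharing rules]\label{prop:rule}
Let $W\precsim_*Y$. There are a Borel set $\Omega$ with $\Pb(Y\in\Omega)=1$, a Borel map $N:\Omega\to\R^d$ with $N(Y)=_dW$ and $f_W(N(y))\geq f_Y(y)$ on $\Omega$, and a lower semicontinuous convex function $w$, finite near $\Omega$, such that:
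\begin{itemize}
\item[(a)] $\Delta_y(e)>0$ for $y\in\Omega$ and $e\neq0$;
\item[(b)] $\Delta_y\bigl(\frac12(N(\tilde y)-N(y))\bigr)\leq\frac12\Delta_y(\tilde y-y)$ for $y,\tilde y\in\Omega$;
\item[(c)] for every nonempty finite $F\subset\Omega$, the set $N(F)$ lies in a slab of width $2\diam F$.
\end{itemize}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:rule}]
Take $W=\nabla\varphi(U)$ and $Y=\nabla\psi(U)$ with $\psi=\varphi+V$, and let $w=\psi^*$. Almost surely $U\in\partial w(Y)$. Since $Y$ has a density, $w$ is almost surely finite near $Y$ and differentiable at $Y$, with $\nabla w(Y)=U$. Let $\Omega$ be the set of $y$ such that $w$ is differentiable at $y$, the functions $\varphi$ and $V$ are differentiable at $u=\nabla w(y)$, and $N(y):=\nabla\varphi(u)$ satisfies $f_W(N(y))\geq f_Y(y)$. It has probability one by Proposition~\ref{prop:easy}(a). For $y\in\Omega$ we have $\partial\psi(u)=\{y\}$ and $y-N(y)=\nabla V(u)$.

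(a) If $\Delta_y(e)=0$, the tangent plane of $w$ at $y$ also touches the graph at $y+e$. Then $y+e\in\partial\psi(u)$, so $e=0$.

(b) We have $w(x+z)\leq\varphi^*(x)+V^*(z)$ for all $x$ and $z$, with equality when $x=N(y)$ and $z=y-N(y)$ for some $y\in\Omega$. Put $v=N(\tilde y)-N(y)$ and $e=\tilde y-y$. Exchanging the shares $N(y)$ and $N(\tilde y)$ gives
\[
w(y+v)+w(y+e-v)\leq w(y)+w(y+e).
\]
By convexity,
\begin{align*}
2w(y+v/2)&\leq w(y)+w(y+v),\\
2w(y-v/2)&\leq w(y+e-v)+w(y-e).
\end{align*}
The three inequalities yield $2\Delta_y(v/2)\leq\Delta_y(e)$.

(c) Let $y_1,\dots,y_r$ be the points of $F$, where we may assume $r\geq2$. Put $x_l=N(y_l)$ and $u_l=\nabla w(y_l)$. The $u_l$ are distinct. Choose $i$ and $j$ that maximize $\|u_j-u_i\|$, and call the maximum $\ell$. The numbers
\[
b(l,k)=\varphi^*(x_l)-\varphi^*(x_k)-u_k\cdot(x_l-x_k)
\]
are nonnegative, and by monotonicity of $\nabla V$,
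\[
b(l,k)+b(k,l)=(u_l-u_k)\cdot(x_l-x_k)\leq(u_l-u_k)\cdot(y_l-y_k)\leq\ell\diam F .
\]
So $|b(l,i)-b(l,j)|\leq\ell\diam F$ for every $l$. This difference equals $(u_j-u_i)\cdot x_l$ plus a constant independent of $l$, which proves (c).
\end{proof}

The next proof is a Vitali covering argument for the sublevel sets of $\Delta_y$. The comparison of overlapping sets is modeled on the one for Macbeath regions in \cite{ELR}. Coverings by sections of a convex function go back to Caffarelli and Guti\'errez \cite{CG}, under a doubling condition that we do not need.

\begin{proposition}[A long set that stays together]\label{prop:cover}
Let $C=[0,1)^d$. There is $\varepsilon_d>0$, depending only on $d$, with the following property. If $\Omega$ and $N$ are as in Proposition~\ref{prop:rule}, and $G\subset\Omega\cap C$ is a Borel set with $|C\setminus G|<\varepsilon_d$, then there is a compact convex set $K$ with nonempty interior such that
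\[
\diam K=\tfrac1{16},\qquad|K\cap G|\geq\tfrac12|K|,\qquad\diam N(K\cap G)\leq1 .
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
For $t>0$ and $y$ in the interior of the domain of $w$, let $\Sigma_t(y)=\{e:\Delta_y(e)\leq t\}$. The function $\Delta_y$ is convex and even and vanishes at $0$. So $\Sigma_t(y)$ is a closed symmetric convex neighborhood of $0$, and $\Sigma_{2t}(y)\subset2\Sigma_t(y)$. We claim that
\begin{equation}\label{eq:engulf}
p\in y+\tfrac18\Sigma_t(y)\quad\Longrightarrow\quad\tfrac14\Sigma_t(y)\subset\Sigma_t(p)\subset4\Sigma_t(y).
\end{equation}
Suppose only that $p\in y+\frac12\Sigma_t(y)$, which places $p$ in the interior of the domain. After subtracting a supporting affine function at $y$, we have $0\leq w\leq t$ on $y+\Sigma_t(y)$. For $e\in\frac12\Sigma_t(y)$ the points $p\pm e$ lie in that set, so $\Delta_p(e)\leq2t$ and $\Delta_p(e/2)\leq t$. This is the first inclusion. If $p\in y+\frac18\Sigma_t(y)$, it gives $y\in p+\frac12\Sigma_t(p)$, and exchanging $y$ and $p$ gives the second.

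For small $\varepsilon_d$, the convex hull of $G$ contains $[1/24,23/24]^d$, since otherwise $G$ would miss half a ball of radius $1/24$ in $C$. So $w$ is continuous and bounded on $[1/12,11/12]^d$. For $y\in G'=G\cap[1/3,2/3]^d$, put
\[
t(y)=\min_{\|e\|=1/4}\Delta_y(e),\qquad K_y=y+\tfrac18\Sigma_{t(y)}(y).
\]
The numbers $t(y)$ are positive by Proposition~\ref{prop:rule}(a), and have a finite supremum $t^*$. By convexity of $\Delta_y$, the set $\Sigma_{t(y)}(y)$ lies in the closed ball of radius $1/4$ about $0$, and it meets the boundary of that ball. Hence $K_y\subset C$ and $\diam K_y=1/16$. If $\tilde y\in K_y\cap G$, then $\frac12(N(\tilde y)-N(y))\in\Sigma_{t(y)}(y)$ by Proposition~\ref{prop:rule}(b), so $\|N(\tilde y)-N(y)\|\leq1/2$. Thus $\diam N(K_y\cap G)\leq1$.

It remains to find $y$ with $|K_y\cap G|\geq\frac12|K_y|$. For $j=0,1,\dots$ in turn, select a maximal family of sets $K_y$ with $2^{-j-1}t^*<t(y)\leq2^{-j}t^*$ that are disjoint from each other and from those already selected. The selection is countable, as the sets have nonempty interiors. For each $\tilde y\in G'$, the set $K_{\tilde y}$ shares a point $p$ with a selected $K_y$ such that $t(\tilde y)\leq2t(y)$. By \eqref{eq:engulf},
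\[
\Sigma_{t(\tilde y)}(\tilde y)\subset4\Sigma_{t(\tilde y)}(p)\subset8\Sigma_{t(y)}(p)\subset32\Sigma_{t(y)}(y),
\]
so that $\tilde y-y=(\tilde y-p)+(p-y)\in33(K_y-y)$. If every selected set had $|K_y\setminus G|>\frac12|K_y|$, summing over them would give
\[
3^{-d}-\varepsilon_d\leq|G'|\leq33^d\sum|K_y|\leq2\cdot33^d\,\varepsilon_d ,
\]
which is false for small $\varepsilon_d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Fix an integer $n>32d^{5/2}$ and cut $C$ into $n^d$ half-open cubes $C_j$ of side $1/n$. Let $Y$ have density $a_j$ on $C_j$ and $0$ outside $C$, where the $a_j$ are positive and distinct. Choose distinct points $p_j$, no $d+1$ of which lie in a hyperplane. For large $L$, the cubes $\tilde C_j=C_j+Lp_j$ are disjoint, and
\begin{equation}\label{eq:generic}
\text{no slab of width $2$ meets $d+1$ of the cubes }\tilde C_j .
\end{equation}
Let $X$ have density $a_j$ on $\tilde C_j$. Then $f_X(X)=_df_Y(Y)$, and a common translation of the $p_j$ ensures $\E X=\E Y$.

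Suppose that $X_m\precsim_*W_m\precsim_*Y_m$, where $X_m$ and $Y_m$ tend to $X$ and $Y$ in total variation. Proposition~\ref{prop:rule} provides $(\Omega_m,N_m)$ for the pair $(W_m,Y_m)$ and $(\Omega_m',N_m')$ for the pair $(X_m,W_m)$. We use the versions $W_m=N_m(Y_m)$ and $X_m=N_m'(W_m)$.

We first show that most of $C_j$ is sent to $\tilde C_j$. Almost surely $f_{X_m}(X_m)\geq f_{Y_m}(Y_m)$, and by Proposition~\ref{prop:easy}(b) the two sides have the same limit in distribution. So the nonnegative variable $\arctan f_{X_m}(X_m)-\arctan f_{Y_m}(Y_m)$ tends to $0$ in mean. By Proposition~\ref{prop:easy}(b) again, $\arctan f_X(X_m)-\arctan f_Y(Y_m)$ tends to $0$ in probability. As $f_X$ and $f_Y$ take finitely many values, $\Pb(f_X(X_m)=f_Y(Y_m))\to1$. Since the $a_j$ are distinct and positive, the set
\[
G_m=\bigcup_j\bigl\{y\in C_j\cap\Omega_m:\ N_m(y)\in\Omega_m',\ N_m'(N_m(y))\in\tilde C_j\bigr\}
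\]
satisfies $\Pb(Y_m\in G_m)\to1$. Hence $\Pb(Y\in G_m)\to1$, and $|C\setminus G_m|\to0$.

For large $m$, Proposition~\ref{prop:cover} applied to $N_m$ and $G_m$ gives a convex set $K$. Consider a section of $K$ by a hyperplane orthogonal to a diameter. The two cones that join it to the ends of that diameter lie in $K$, so its $(d-1)$-dimensional volume is at most $16d|K|$. Each $C_j$ lies in a slab of width $\sqrt d/n$ orthogonal to the diameter. Therefore
\[
|K\cap C_j|\leq\frac{16d^{3/2}}{n}|K|<\frac{|K|}{2d}.
\]
As $|K\cap G_m|\geq\frac12|K|$, the set $K\cap G_m$ contains $d+1$ points from distinct cubes $C_j$. Their images by $N_m$ form a set $F\subset\Omega_m'$ of diameter at most $1$. By Proposition~\ref{prop:rule}(c), $N_m'(F)$ lies in a slab of width $2$. By the definition of $G_m$, it meets $d+1$ of the cubes $\tilde C_j$. This contradicts \eqref{eq:generic}.
\end{proof}

\section*{Conclusion}

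With two or more goods, the reference distribution in the definition of monotone increases in risk is not a normalization. For continuous preferences over prospects with a density and finite variance, aversion that holds in all units is aversion to information content, and it reduces to risk neutrality under Wasserstein continuity or aversion to mean preserving increases in risk. A model with either property must therefore treat the reference distribution, and the relative scale of the goods, as part of the decision maker's tastes. Up to approximation, three efficient partial insurance contracts produce any decrease in information content, and two do not. We have not characterized the pairs that are joined exactly by a finite chain, nor determined how many steps are needed when only the units may vary.

\begin{thebibliography}{99}

\bibitem{AG} M. Abdelgalil and T. T. Georgiou, A Ballantine-type factorization of diffeomorphisms, arXiv:2609.06180 (2026).

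\bibitem{Ballantine} C. S. Ballantine, Products of positive definite matrices III, \emph{J. Algebra} 10 (1968), 174--182.

\bibitem{BRS} F. Belzunce, J. M. Ruiz and A. Su\'arez-Llorens, On multivariate dispersion orderings based on the standard construction, \emph{Statist. Probab. Lett.} 78 (2008), 271--281.

\bibitem{BL} P. J. Bickel and E. L. Lehmann, Descriptive statistics for nonparametric models IV: Spread, in \emph{Contributions to Statistics} (J. Jure\v{c}kov\'a, ed.), Reidel, 1979, 33--40.

\bibitem{Bonnotte} N. Bonnotte, From Knothe's rearrangement to Brenier's optimal transport map, \emph{SIAM J. Math. Anal.} 45 (2013), 64--87.

\bibitem{CG} L. A. Caffarelli and C. E. Guti\'errez, Real analysis related to the Monge--Amp\`ere equation, \emph{Trans. Amer. Math. Soc.} 348 (1996), 1075--1092.

\bibitem{CDG} G. Carlier, R.-A. Dana and A. Galichon, Pareto efficiency for the concave order and multivariate comonotonicity, \emph{J. Econom. Theory} 147 (2012), 207--229.

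\bibitem{CGS} G. Carlier, A. Galichon and F. Santambrogio, From Knothe's transport to Brenier's map and a continuation method for optimal transport, \emph{SIAM J. Math. Anal.} 41 (2010), 2554--2576.

\bibitem{CGH} A. Charpentier, A. Galichon and M. Henry, Local utility and multivariate risk aversion, \emph{Math. Oper. Res.} 41 (2016), 466--476.

\bibitem{DPS} A. Di Crescenzo, L. Paolillo and A. Su\'arez-Llorens, Stochastic comparisons, differential entropy and varentropy for distributions induced by probability density functions, arXiv:2103.11038 (2021).

\bibitem{EGH} I. Ekeland, A. Galichon and M. Henry, Comonotonic measures of multivariate risks, \emph{Math. Finance} 22 (2012), 109--132.

\bibitem{ELR} G. Ewald, D. G. Larman and C. A. Rogers, The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space, \emph{Mathematika} 17 (1970), 1--20.

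\bibitem{GH} A. Galichon and M. Henry, Dual theory of choice with multivariate risks, \emph{J. Econom. Theory} 147 (2012), 1501--1516.

\bibitem{Hickey} R. J. Hickey, Continuous majorisation and randomness, \emph{J. Appl. Probab.} 21 (1984), 924--929.

\bibitem{Joe} H. Joe, Majorization, randomness and dependence for multivariate distributions, \emph{Ann. Probab.} 15 (1987), 1217--1225.

\bibitem{LM} M. Landsberger and I. Meilijson, Co-monotone allocations, Bickel-Lehmann dispersion and the Arrow-Pratt measure of risk aversion, \emph{Ann. Oper. Res.} 52 (1994), 97--106.

\bibitem{McCann} R. J. McCann, A convexity principle for interacting gases, \emph{Adv. Math.} 128 (1997), 153--179.

\bibitem{MR} J. Melbourne and C. Roberto, Transport-majorization to analytic and geometric inequalities, \emph{J. Funct. Anal.} 284 (2023), 109717.

\bibitem{Quiggin} J. Quiggin, Increasing risk: another definition, in \emph{Progress in Decision, Utility and Risk Theory} (A. Chik\'an, ed.), Kluwer, 1991.

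\bibitem{Villani} C. Villani, \emph{Topics in Optimal Transportation}, American Mathematical Society, 2003.

\end{thebibliography}

\end{document}
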